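# Exact limits of sure screening by the volume under the ROC surface with independently censored ordinal competing risk outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study variable screening by the volume under the ROC surface (VUS) for ordinal competing risks, with censoring independent of outcomes and covariates. Qu and Cheng (2023) proved a sufficient condition for sure screening. We replace their tail bound by a finite-sample inequality that allows rare events and heavy censoring. When the censoring weights are computed within a slowly growing number of covariate strata, its exponent is locally minimax for moderate deviations.

We then fix the outcome and censoring distributions and consider keeping $d\le p^\beta$ of $p$ covariates, where $\beta<1$. At most $s\le\min(n,d/4)$ covariates are important, and all but $d/4$ are marginally independent of the outcome. For a VUS signal $\gamma$ that is constant or tends to zero, the exact minimax boundary for sure screening is

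$$nJ(\gamma)=\big\{\sqrt{\log s}+\sqrt{\log(p/d)}\big\}^2,$$

where $J(\gamma)$ is the least mutual information between the censored outcome and a covariate with signal at least $\gamma$. The dimension has no upper limit, and the covariates may be arbitrarily dependent. One explicit rule attains the boundary, including when the VUS is maximized over orderings of the events.

**Keywords** Kaplan–Meier weights · Minimax boundary · Model-free screening · Mutual information · Sure screening property

## 1 Introduction

A screening rule has the sure screening property if it retains all important covariates with probability tending to one (Fan and Lv 2008). Such rules are available for survival outcomes (Zhao and Li 2012; Song et al. 2014; Chen et al. 2026) and for a single cause among competing risks (Chen et al. 2022).

Qu and Cheng (2023) treated several ordered causes at once, using the inverse-probability-weighted VUS of Zhang et al. (2022). Their main theorem bounds the tail of this estimator and deduces sure screening for signals of order $n^{-\kappa}$, $0<\kappa<1/2$. They control the size of the selected set when $p=o\{\exp(n^{1-2\kappa})\}$. Their bound contains factors $n^3$, assumes an atom at the end of the censoring distribution, and requires the class probabilities to stay away from zero. They leave open the theory for the maximum of the VUS over all orderings of the classes.

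Sharper inequalities are known for simpler statistics. Bitouzé et al. (1999) and Cui and Papanicolaou (2026) treated the Kaplan–Meier estimator. Goldberg (2019) gave Bernstein-type bounds for means with pooled Kaplan–Meier weights. Gao and Zhao (2011) obtained moderate deviations for the Wilcoxon statistic and the Kaplan–Meier estimator. Exact selection boundaries involving a sum of two square roots of logarithms are known in sequence models (Butucea et al. 2018; Gao and Stoev 2020). These results do not determine which VUS signals can be found from censored data.

We sharpen both parts of the theorem of Qu and Cheng. For the tail bound, we identify the effective sample size and the optimal exponent. For sure screening against covariates that are independent of the outcome, we find the exact boundary over all rules, including rules that use the covariates jointly. The boundary covers polynomial dimensions as well as $\log p$ proportional to $n$, and any set of orderings. We also find the exact threshold of the original procedure when $\log s\ll\log p\ll n$, and characterize when it is suboptimal.

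Several ingredients come from earlier work. Redistributing the weight of a censored subject is due to Efron (1967). Doing so among subjects with similar markers to gain efficiency goes back to Akritas (1994), Malani (1995) and Murray and Tsiatis (1996). The efficient variance comes from the theory of Robins and Rotnitzky (1992); see Breum and Martinussen (2024) for discrimination measures. Semiparametric lower bounds for moderate deviations are developed by Ermakov (2025). Ranking by empirical mutual information follows Hoeffding (1965) and universal decoding (Csiszár and Körner 2011).

The method is described in Sect. 2 and the results are stated in Sect. 3. Sect. 4 gives examples and Sect. 5 discusses limitations. All proofs are in the Supplementary Material at the end of the paper.

## 2 Method

### 2.1 Volume under the ROC surface

Let $T\in[0,\infty)$ be the event time, $\epsilon\in\{1,\dots,K-1\}$ its cause, and $Y=(T,\epsilon)$. The number $K\ge2$ is fixed; Qu and Cheng take $K=3$. The status at a time $t_0>0$ is $D=\epsilon$ if $T\le t_0$, and $D=K$ otherwise. Write $\pi_k=P(D=k)$.

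Throughout, the censoring time $C$ is independent of $(Y,\mathbf Z)$, where $\mathbf Z=(Z_1,\dots,Z_p)$. Its survival function $G$ may have jumps, and $G(0-)=1$. We observe $n$ independent copies of $(X,\eta,\mathbf Z)$, where $X=\min(T,C)$ and $\eta=I(T\le C)\epsilon$. Ties in a covariate are broken at random, so we take each covariate to be continuous.

For a single covariate $Z$, let $F_k$ be its distribution given $D=k$. The VUS is

$$V=P(Z^{(1)}<\dots<Z^{(K)}),\qquad Z^{(k)}\sim F_k\text{ independently}.$$

It equals $v_0=1/K!$ when $Z$ is independent of $Y$.

To estimate $V$, place the subject whose covariate has rank $i$ in stratum $\lceil mi/n\rceil$. Let $\hat G_j$ be the Kaplan–Meier estimator of $G$ in stratum $j$, with events preceding censorings at tied times. A subject $i$ in stratum $j$ receives the weight

$$W_i=\frac{I(X_i\le t_0,\eta_i\ne0)}{\hat G_j(X_i-)}+\frac{I(X_i>t_0)}{\hat G_j(t_0)},$$

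where $0/0=0$. The status $D_i$ is observed whenever $W_i>0$. Define

$$\hat V^{(m)}=\frac{\sum_{i_1,\dots,i_K}I(Z_{i_1}<\dots<Z_{i_K})\prod_kW_{i_k}I(D_{i_k}=k)}{\prod_k\sum_iW_iI(D_i=k)},$$

and set $\hat V^{(m)}=v_0$ if the denominator vanishes. The pooled case $m=1$ is the estimator used by Qu and Cheng.

### 2.2 Screening procedure

Fix a nonempty set $\Pi$ of orderings of the $K$ classes, and let $V_{l,\rho}$ be the VUS of $Z_l$ under the ordering $\rho$. The signal of $Z_l$ and its estimate are

$$\vartheta_l=\max_{\rho\in\Pi}|V_{l,\rho}-v_0|,\qquad \hat\vartheta^{(m)}_l=\max_{\rho\in\Pi}|\hat V^{(m)}_{l,\rho}-v_0|.$$

A single ordering gives the metric of Qu and Cheng. Taking all orderings gives the metric proposed in their discussion.

We also use a second statistic. Let $M$ be the largest power of two not exceeding $n^{1/4}$. Form a contingency table whose rows are the $M$ rank strata of $Z_l$. Its columns record $\eta$ and which of $M$ equal subintervals of $[0,1)$ contains $X/(X+t_0)$. With cell proportions $\hat q_{jk}$, put

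$$\widehat{\mathrm{MI}}_l=\sum_{j,k}\hat q_{jk}\log\frac{\hat q_{jk}}{\hat q_{j\cdot}\hat q_{\cdot k}}.$$

For an even integer $d$, the selected set $\hat{\mathcal M}_d$ is the union of two lists:

1. the $d/2$ covariates with the largest $\hat\vartheta_l^{(m_n)}$, where $m_n=\lceil(n/\log p)^{1/4}\rceil$;
2. the $d/2$ covariates with the largest $\widehat{\mathrm{MI}}_l$.

The first list finds important covariates that are nearly independent of the outcome, and the second finds the others. The rule needs no knowledge of the sparsity, the signal strength or any distribution.

## 3 Sure screening property

Let $\mathcal M^*$ be the set of important covariates. We use the following conditions.

**Condition 1** $g=G(t_0)>0$ and $\pi=\min_k\pi_k>0$.

**Condition 2** $|\mathcal M^*|\le s$ and $\min_{l\in\mathcal M^*}\vartheta_l\ge\gamma_n>0$.

**Condition 3** The time $t_0$ and the distributions of $Y$ and $C$ do not depend on $n$. Moreover $p\to\infty$, $1\le s\le\min(n,d/4)$, and $d\le p^\beta$ for a fixed $\beta<1$.

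**Condition 4** With at most $d/4$ exceptions, each $Z_l$ is marginally independent of $Y$.

Condition 1 only requires that each status can be observed. Conditions 3 and 4 are used for the exact boundaries and are not needed in Theorem 1. No condition restricts the dependence among covariates.

For a single covariate and ordering, define

$$h_k(z)=P(Z^{(1)}<\dots<Z^{(K)}\mid Z^{(k)}=z),\qquad \psi=\frac{h_D(Z)-V}{\pi_D},\qquad N=ng\pi.$$

For a finite partition $\mathcal B$ of the line into intervals, let $\mathcal B(Z)$ be the cell containing $Z$, and put

$$\sigma_{\mathcal B}^2=E\psi^2+\int_{[0,t_0]}E\Big[I(T>v)\{\psi-E(\psi\mid\mathcal B(Z),T>v)\}^2\Big]\,d\{1/G(v)\}.\tag{1}$$

Write $\sigma_{\rm pool}$ for the one-cell partition, and $\sigma_{\rm eff}$ when $\mathcal B(Z)$ is replaced by $Z$. By martingale convergence, $\sigma_{\mathcal B}\downarrow\sigma_{\rm eff}$ along the dyadic quantile partitions of $Z$.

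The variables $h_k(Z^{(k)})-V$ are mutually orthogonal projections of the centered concordance indicator. Their variances therefore sum to at most $V(1-V)$, which gives

$$\sigma_{\rm eff}^2\le\sigma^2_{\mathcal B}\le\sigma^2_{\rm pool}\le \frac{E\psi^2}{g}\le\frac{V(1-V)}{g\pi}.\tag{2}$$

**Theorem 1** *Under Condition 1, there is a constant $c$ depending only on $K$ with the following properties. For any single covariate, any $m\ge1$, any partition $\mathcal B$ with $b\ge0$ cut points, and any $1\le x\le N/m^3$,*

$$P\left(|\hat V^{(m)}-V|>\sigma_{\mathcal B}\sqrt{\frac{2x}n}+c\sqrt{\frac xN}\left\{\Big(\frac{m^3x}N\Big)^{1/6}+\Big(\frac b{m\pi}\Big)^{1/2}\right\}\right)\le ce^{-x}.\tag{3}$$

*In particular, for all $u>0$,*

$$P(|\hat V^{(1)}-V|\ge u)\le c\exp(-Nu^2/c).\tag{4}$$

*If Condition 2 also holds, then $\hat{\mathcal M}=\{l:\hat\vartheta_l^{(1)}\ge\gamma_n/2\}$ satisfies*

$$P(\mathcal M^*\subset\hat{\mathcal M})\ge1-cs\,e^{-N\gamma_n^2/c},\qquad P\Big(|\hat{\mathcal M}|\le\frac4{\gamma_n}\sum_l\vartheta_l\Big)\ge1-cp\,e^{-N\gamma_n^2/c}.$$

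Taking $\gamma_n=c_0n^{-\kappa}$ recovers the sure screening and size conclusions of Qu and Cheng without the factors $n^3$. Both $g$ and $\pi$ may now tend to zero. The partition $\mathcal B$ appears only in the bound, so it may be chosen to suit the unknown distribution.

The next theorem shows that no estimator has a better leading term.

**Theorem 2** *Fix $G$ and a distribution $Q$ of $(Z,Y)$ satisfying Condition 1, with $\sigma_{\rm eff}>0$. Let $u_n\to0$ and $nu_n^2\to\infty$, and let $\mathcal U_n=\{Q'\ll Q:|dQ'/dQ-1|\le u_n^{1/2}\}$. Every estimator $\check V$ based on the sample of $(X,\eta,Z)$ satisfies*

$$\liminf_{n\to\infty}\frac1{nu_n^2}\log\sup_{Q'\in\mathcal U_n}P_{Q'}\{|\check V-V(Q')|\ge u_n\}\ge-\frac1{2\sigma_{\rm eff}^2}.$$

*For $\check V=\hat V^{(m)}$ with $m\to\infty$ and $m^3u_n^2\to0$, the limit exists and equality holds.*

We now turn to the screening boundary. Our statistics use only ranks, so each covariate may be transformed to be uniform on $(0,1)$. Let $\mathcal Q$ be the set of distributions of $(Z,Y)$ with $Z$ uniform and $Y$ having its given distribution. Let $Q_0\in\mathcal Q$ be the product distribution.

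For $Q\in\mathcal Q$, let $\mathrm{MI}(Q)$ be the mutual information between $Z$ and $(X,\eta)$. Define

$$J(\gamma)=\inf\{\mathrm{MI}(Q):Q\in\mathcal Q,\ \vartheta(Q)\ge\gamma\},\qquad \sigma_0=\max_{\rho\in\Pi}\sigma_{{\rm eff},\rho}(Q_0).$$

For a screening rule $\check{\mathcal M}$, its worst-case retention probability is

$$\mathcal R_n(\check{\mathcal M})=\inf P(\mathcal M^*\subset\check{\mathcal M}).$$

The infimum is over all distributions of $\mathbf Z$ given $Y$, and all sets $\mathcal M^*$, that satisfy Conditions 2 and 4.

**Theorem 3** *Assume Conditions 1 and 3. Then $0<J(\gamma)\le\log K$ for $0<\gamma\le1-v_0$, and*

$$J(\gamma)=\{1+o(1)\}\frac{\gamma^2}{2\sigma_0^2}\qquad(\gamma\to0).\tag{5}$$

*Let $\gamma_n\in(0,1-v_0]$ be constant or tend to zero, and put $\ell_n=\{\sqrt{\log s}+\sqrt{\log(p/d)}\}^2$.*

*(a) If $\liminf nJ(\gamma_n)/\ell_n>1$, then $\mathcal R_n(\hat{\mathcal M}_d)\to1$.*

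*(b) If $\limsup nJ(\gamma_n)/\ell_n<1$, then $\mathcal R_n(\check{\mathcal M})\to0$ for every rule that selects at most $d$ covariates. This holds even if the rule knows $s$, $\gamma_n$ and the distributions of $Y$ and $C$.*

Write

$$a_n=\sqrt{2\log(s)/n},\qquad b_n=\sqrt{2\log(p/d)/n}.$$

When $\log p=o(n)$, the critical signal is $\sigma_0(a_n+b_n)$. For $\gamma_n=c_0n^{-\kappa}$ with $0<\kappa<1/2$, the critical value of $\log(p/d)$ is $c_0^2n^{1-2\kappa}/(2\sigma_0^2)$. For a constant signal $\gamma$, it is $nJ(\gamma)$.

The last theorem compares pooled and stratified weights when covariates are ranked by the VUS alone. Let $\hat{\mathcal M}_d^{(m)}$ consist of the $d$ covariates with the largest $\hat\vartheta_l^{(m)}$, and put $\sigma_1=\sigma_{\rm pool}(Q_0)$.

**Theorem 4** *Assume Conditions 1 and 3, with a single ordering, $\log s=o(\log p)$ and $\log p=o(n)$.*

*(a) If $\liminf\gamma_n/b_n>\sigma_0$, then $\mathcal R_n(\hat{\mathcal M}_d^{(m_n)})\to1$.*

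*(b) $\mathcal R_n(\hat{\mathcal M}_d^{(1)})$ tends to one if $\liminf\gamma_n/b_n>\sigma_1$, and to zero if $\limsup\gamma_n/b_n<\sigma_1$.*

*(c) We have $\sigma_1>\sigma_0$ if and only if $P(T\le C\le t_0)>0$.*

Any threshold on $\hat\vartheta_l^{(1)}$ that keeps at most $d$ covariates selects a subset of $\hat{\mathcal M}_d^{(1)}$. No choice of threshold therefore removes the loss in part (c).

## 4 Examples

Take $K=3$ and the natural ordering. Under $Q_0$, we have $h_1(z)=(1-z)^2/2$, $h_2(z)=z(1-z)$ and $h_3(z)=z^2/2$. Their variances are $4/180$, $1/180$ and $4/180$.

**Scenario 1: early censoring.** Suppose that $P(T\le C\le t_0)=0$. Then

$$\sigma_0^2=\sigma_1^2=\frac1{180g}\Big(\frac4{\pi_1}+\frac1{\pi_2}+\frac4{\pi_3}\Big)\ge\frac1{180g\pi}.$$

By Theorem 2, the effective sample size $N$ in (4) cannot be improved in general by more than a constant factor.

**Scenario 2: late censoring.** Let all $\pi_k=1/3$. Suppose that all events in $[0,t_0]$ occur by $t_0/2$, and that $C>t_0/2$. Then

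$$\sigma_0^2=\frac3{20},\qquad\sigma_1^2=\frac1{12}+\frac1{15g}.$$

In the setting of Theorem 4, pooled weights need $(5+4/g)/9$ times as many subjects as stratified weights. The factor is $7/3$ at $g=1/4$ and is unbounded as $g\to0$. This scenario is deliberately unfavorable to pooling.

**Scenario 3: perfect concordance.** If $\gamma=5/6$, then $V=1$ and $D$ is a function of $Z$. Hence $\mathrm{MI}(Q)$ is at least the mutual information between $D$ and $(X,\eta)$, with equality when $Z$ and $Y$ are independent given $D$. With equal classes and no censoring, $J(5/6)=\log3$. The critical ratio $p/d$ for a perfect marker is then $3^{\{1+o(1)\}n}$.

## 5 Discussion

The least mutual information compatible with a VUS signal determines whether that signal can be screened. For weak signals it is governed by the efficient variance. This is why the censoring distribution should be estimated within covariate strata even though it is known not to depend on the covariate.

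The results have limitations. Theorems 2–4 are first-order asymptotic statements with fixed class probabilities and censoring distribution, up to the local perturbations in Theorem 2. We have not optimized the constant in Theorem 1 or assessed the gain at small sample sizes.

Condition 4 also excludes designs in which very many covariates depend on the outcome but have VUS close to $v_0$. Theorem 1 still applies to such designs, but we do not determine their exact boundary. Covariate-dependent censoring is not covered.

## Supplementary Material

We use Freedman's inequality in the form given by van de Geer (1995, Lemma 2.1). If a martingale $U$ starts at zero and has jumps bounded in absolute value by $B_0$, then

$$P\{U\ge\sqrt{2vz}+2B_0z,\ \langle U\rangle\le v\}\le e^{-z}\qquad(v,z>0).\tag{S1}$$

In particular, a sum $\Sigma$ of independent variables with values in $[0,B_0]$ satisfies

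$$P\{\Sigma>(1+a)E\Sigma+3B_0z/a\}\le e^{-z}\qquad(0<a\le1).\tag{S2}$$

### S1 Proof of Theorem 1

In this section, $c$ and the constants in $\lesssim$ depend only on $K$. Put

$$\delta=\sqrt{x/N},\qquad\omega=m^{1/2}\delta^{1/3}\le1,\qquad y=x+\log m,\qquad q=\lceil9y/\omega^2\rceil.$$

We may assume that $\delta$ is below a small constant. Otherwise (3) holds trivially for large $c$, because $\delta\omega\ge\delta^{4/3}$.

**A change of time.** Let $\Lambda=-\log G$ and $v(u)=\inf\{t\ge0:\Lambda(t)\ge u\}$. We may take $C=v(\xi)$, where $\xi$ is standard exponential and independent of $(Y,\mathbf Z)$. Define $A=\Lambda(T-)$ if $T\le t_0$, and $A=\Lambda(t_0)$ otherwise. Then $e^A\le1/g$, and

$$\{A>u\}\subset\{T>v(u)\}\subset\{A\ge u\}\qquad(0<u<\Lambda(t_0)).\tag{S3}$$

Thus, almost surely, $W_i>0$ exactly when $\xi_i>A_i$.

The map $v$ carries $e^u\,du$ on $(0,\Lambda(t_0))$ to $d(1/G)$ on $[0,t_0]$. Hence (1) is the case $f=\psi$ of

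$$\sigma_{\mathcal B}^2(f)=\operatorname{Var}f+\int_0^\infty e^uE[I(A>u)\{f-\mu_f(u,Z)\}^2]\,du\le Ef^2/g,$$

where $f=f(Z,Y)$ and $\mu_f(u,Z)=E(f\mid\mathcal B(Z),A>u)$.

Let $R_j(u)$ be the set of subjects in stratum $j$ with $A_i\wedge\xi_i\ge u$, and let $r_j(u)=|R_j(u)|$. Given all $(Z_i,Y_i)$, the strata are fixed, and $H_i(u)=I(\xi_i\le u\wedge A_i)$ has intensity one while subject $i$ is at risk. For subjects in stratum $j$, define

$$w_j(u)=\prod_{i\text{ in stratum }j:\ H_i(u)=1}\{1-1/r_j(\xi_i)\}^{-1},\qquad W_i(u)=\{1-H_i(u)\}\,w_j(u\wedge A_i),$$

with $0\cdot\infty=0$.

By (S3), $W_i(\infty)=W_i$ almost surely. This includes tied censoring times: $k$ ties in a risk set of size $r$ contribute $\prod_{i=0}^{k-1}\{1-1/(r-i)\}=1-k/r$ to $1/w_j$. At each censoring, the subject's weight is shared equally among the others at risk in the stratum. It is lost if there are none.

We stop each stratum at $\tau_j=\inf\{u\ge0:r_j(u+)\le q\}\le\log(1/g)$. Put $\tilde W_i=W_i(\tau_j)$, and write

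$$\hat Pf=n^{-1}\sum_iW_if_i,\qquad\tilde Pf=n^{-1}\sum_i\tilde W_if_i.$$

**Lemma 1** *The event $\Omega=\{w_j(u)\le e^{u+\omega}\text{ for all }j\text{ and }u\le\tau_j\}$ has probability at least $1-e^{-x}$. On $\Omega$,*

$$n^{-1}\sum_i|W_i-\tilde W_i|\lesssim\pi\delta\omega.\tag{S4}$$

*Proof.* Sums and products below run over the censorings in stratum $j$ up to time $u\wedge\tau_j$. Their risk set sizes $r$ are distinct integers exceeding $q$. Therefore

$$\sum r^{-2}\le1/q,\qquad \log w_j(u\wedge\tau_j)\le\sum r^{-1}+1/q.$$

For $\lambda=\sqrt{qy}$, the process $e^{-\lambda(u\wedge\tau_j)}\prod(1+\lambda/r)$ is a positive martingale with mean one. It stays below $e^y$ with probability at least $1-e^{-y}$. Since $\log(1+z)\ge z-z^2$ for $z\ge0$, on that event

$$\log w_j(u)-u\le y/\lambda+\lambda/q+1/q\le3\sqrt{y/q}\le\omega\qquad(u\le\tau_j).$$

A union bound over the $m$ strata gives the first claim.

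After $\tau_j$, at most $q$ weights in stratum $j$ can change. On $\Omega$ their total is at most $eq/g$ at time $\tau_j$, and it never increases. So the left side of (S4) is at most $2emq/(ng)$. Since $y\le2x\sqrt m$, this is $\lesssim\pi m^{3/2}\delta^2/\omega^2=\pi\delta\omega$. ∎

**Lemma 2** *Let $f$ be bounded, $\omega\le a\le1$ and $z>0$. On $\Omega$, outside an event of probability at most $4e^{-z}$,*

$$|\tilde Pf-Ef|\le(1+ca)\sigma_{\mathcal B}(f)\sqrt{\frac{2z}n}+c\|f\|_\infty\left\{\sqrt{\frac{bz}{mng}}+\frac z{ng\sqrt a}\right\}.$$

*Proof.* Let $\bar f_j(u)$ be the average of $f_i$ over $R_j(u)$. The redistribution rule gives

$$n(\tilde Pf-Ef)=\sum_i(f_i-Ef)+\sum_j\sum_{i\text{ in stratum }j}\int_0^{\tau_j}w_j(u-)\frac{r_j(u)}{r_j(u)-1}\{\bar f_j(u)-f_i\}\,dH_i(u).$$

The integrands sum to zero over each risk set, so the second term has compensator zero. Insert the predictable indicator $I\{w_j(u-)\le e^{u+\omega}\}$ in the integrals. This changes nothing on $\Omega$.

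Now reveal the pairs $(Z_i,Y_i)$ one at a time, and then run the censoring processes. The right side is the final value of a single martingale with jumps at most $7\|f\|_\infty/g$. Its predictable variation is at most $n\operatorname{Var}f+(1+c\omega)\Sigma$, where

$$\Sigma=\int_0^\infty e^{2u}\sum_j\sum_{i\in R_j(u)}\{f_i-\bar f_j(u)\}^2\,du.$$

An average minimizes the sum of squares. In a stratum contained in one cell of $\mathcal B$, we may therefore replace $\bar f_j$ by $\mu_f$ to get an upper bound. In the other strata we replace it by zero. There are at most $b$ such strata, and the set $\mathcal E$ of their subjects has size at most $2bn/m$. Hence

$$\Sigma\le\sum_i\int_0^{A_i\wedge\xi_i}e^{2u}\{f_i-\mu_f(u,Z_i)\}^2du+\sum_{i\in\mathcal E}f_i^2\int_0^{A_i\wedge\xi_i}e^{2u}du.$$

All summands lie in $[0,2\|f\|_\infty^2/g^2]$. The first sum has independent terms and mean $n\{\sigma^2_{\mathcal B}(f)-\operatorname{Var}f\}$. Given all $(Z_i,Y_i)$, the second has independent terms and mean at most $2bn\|f\|_\infty^2/(mg)$.

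By (S2), outside an event of probability at most $2e^{-z}$, the predictable variation is at most

$$(1+ca)n\sigma^2_{\mathcal B}(f)+c\|f\|_\infty^2\Big(\frac{bn}{mg}+\frac z{ag^2}\Big).$$

Apply (S1) to the martingale and to its negative. ∎

**Lemma 3** *On $\Omega$, outside an event of probability at most $ce^{-x}$,*

$$|\hat V^{(m)}-V-\tilde P\psi|+|\hat P\psi-\tilde P\psi|\lesssim\delta\omega.$$

*Proof.* Put $\nu_k(B)=\tilde PI(D=k,Z\in B)/\pi_k$ and $r_0=\lfloor\log_2\delta^{-2}\rfloor$. For $0\le r\le r_0$, cut the line at the dyadic quantiles of $F_k$ into $2^r$ cells of equal mass.

For each such cell $B$, apply Lemma 2 to $f=I(D=k,Z\in B)/\pi_k$ with $b=0$, $a=1$ and $z=x+r$. This gives

$$|\nu_k(B)-F_k(B)|\lesssim\delta\sqrt{(1+r)2^{-r}}+(1+r)\delta^2\lesssim\delta2^{-r/3}.$$

The exceptional events have total probability at most $4K\sum_r2^re^{-x-r}\lesssim e^{-x}$. We work on $\Omega$ outside them.

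The case $r=0$ gives $|\nu_k(\mathbb R)-1|\lesssim\delta$. Put $\tilde F_k=\nu_k/\nu_k(\mathbb R)$ and $\Delta_k=\tilde F_k-F_k$. Then $|\Delta_k(B)|\lesssim\delta2^{-r/3}$ for the same cells.

Any interval is a union of at most two cells from each level and at most two pieces of cells of level $r_0$. Each such piece has mass $\lesssim\delta^{5/3}$ under both $F_k$ and $\tilde F_k$. Summing over the levels yields

$$|\Delta_k(B)|\lesssim\delta F_k(B)^{1/3}+\delta^{5/3}\quad\text{for every interval }B.\tag{S5}$$

Let $\tilde V$ be the VUS of $\tilde F_1,\dots,\tilde F_K$. Replacing one distribution at a time gives

$$\tilde V-V=\sum_k\int\tilde h_k\,d\Delta_k,$$

where $\tilde h_k$ is defined like $h_k$, with $\tilde F_j$ in place of $F_j$ for $j<k$.

Both $h_k$ and $\tilde h_k$ are products of two monotone functions with values in $[0,1]$, so each has total variation at most 2. With the other arguments fixed, concordance restricts any one argument to an interval. Thus (S5) gives $\|\tilde h_k-h_k\|_\infty\lesssim\delta$.

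For a function $f$ of bounded variation on an interval $B$, writing $f$ as a difference of monotone functions and integrating over level sets gives

$$\Big|\int_Bf\,d\Delta_k\Big|\le\{\|f\|_\infty+\mathrm{TV}_B(f)\}\sup_{\text{intervals }B'\subset B}|\Delta_k(B')|.\tag{S6}$$

Apply this to $\tilde h_k-h_k$ on each of $\lceil1/\delta\rceil$ intervals of equal $F_k$-mass. By (S5), each supremum is $\lesssim\delta^{4/3}$. The factors in braces have a bounded sum. Hence

$$\Big|\tilde V-V-\sum_k\int h_k\,d\Delta_k\Big|\lesssim\delta^{4/3}.$$

Next, $\tilde P\psi=\sum_k\nu_k(\mathbb R)\int h_k\,d\Delta_k$, and (S6) gives $|\int h_k\,d\Delta_k|\lesssim\delta$. Therefore $|\tilde V-V-\tilde P\psi|\lesssim\delta^{4/3}\le\delta\omega$.

Finally, (S4) gives $|\hat P\psi-\tilde P\psi|\lesssim\delta\omega$, because $\|\psi\|_\infty\le1/\pi$. It also shows that each class has positive total weight under $W$, and that the resulting class distribution is within $c\delta\omega$ of $\tilde F_k$ in total variation. Thus $|\hat V^{(m)}-\tilde V|\lesssim\delta\omega$. ∎

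To prove (3), combine Lemmas 1 and 3 with Lemma 2 for $f=\psi$, $z=x$ and $a=\omega$. Here $E\psi=0$. By (2), the terms beyond $\sigma_{\mathcal B}\sqrt{2x/n}$ are

$$\lesssim\delta\omega+\delta\sqrt{b/(m\pi)}+\delta^2/\sqrt\omega,$$

and $\delta^2/\sqrt\omega\le\delta\omega$. This proves (3).

For $m=1$ and $b=0$, the threshold in (3) is less than $c'\sqrt{x/N}$ for some $c'\ge1$. Taking $x=Nu^2/c'^2$ proves (4); the cases $x<1$ and $u>1$ are trivial. The last two assertions follow from (4) with $u=\gamma_n/2$ and $u=\gamma_n/4$, by union bounds over covariates and orderings. ∎

### S2 Proof of Theorem 2

For lower bounds we give the statistician more information than $(X,\eta)$. Let $O$ consist of $(\xi,Y)$ when $\xi>A$, and of $\xi$ alone otherwise. Then $O$ determines $(X,\eta)$ almost surely.

**Lemma 4** *Given $Q$, let $\mu(u,Z)=E(\psi\mid Z,A>u)$, and define*

$$\phi=\psi+\int_0^Ae^u\{\psi-\mu(u,Z)\}\,du,\qquad\chi=E(\phi\mid Z,O).$$

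*These variables are bounded and centered, and $E\chi^2=\sigma^2_{\rm eff}$. For small $|\theta|$, the distribution $dQ_\theta=(1+\theta\phi)\,dQ$ satisfies*

$$V(Q_\theta)=V(Q)+\theta\sigma^2_{\rm eff}+O(\theta^2),$$

*and its likelihood ratio for $(Z,O)$ is $1+\theta\chi$. If $Q$ is the product distribution in $\mathcal Q$, then $E(\phi\mid Y)=E(\phi\mid Z)=0$, so $Q_\theta\in\mathcal Q$.*

*Proof.* Boundedness follows from $e^A\le1/g$. The definition of $\mu$ gives $E(\phi\mid Z)=E(\psi\mid Z)$ and $E(\psi\phi)=\sigma_{\rm eff}^2$. The function $V(Q_\theta)$ is rational in $\theta$, and its derivative at zero is

$$\sum_kE[\{h_k(Z)-V\}\phi\mid D=k]=E(\psi\phi).$$

Given $Z$ and $A>u_0$, the part of the integral in $\phi$ beyond $u_0$ has mean zero. Hence

$$\chi=I(\xi>A)e^A\psi+I(\xi\le A)e^\xi\mu(\xi,Z)-\int_0^{A\wedge\xi}e^u\mu(u,Z)\,du.$$

Integrating over $\xi$ gives $E(\chi\mid Z,Y)=\psi$. Therefore $E\chi^2=E(\chi\phi)=E(\psi\phi)$. The likelihood ratio for $(Z,O)$ is the conditional expectation of $1+\theta\phi$, which is $1+\theta\chi$.

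Under the product distribution,

$$h_k(z)=\frac{z^{k-1}(1-z)^{K-k}}{(k-1)!\,(K-k)!}.\tag{S7}$$

Both $\psi$ and $\mu$ are then linear combinations of the centered functions $h_k(Z)-v_0$, with coefficients not involving $Z$. So $E(\phi\mid Y)=0$. Also $E(\psi\mid Z)=\sum_k\{h_k(Z)-v_0\}=0$. ∎

**Lemma 5** *For each $n$, let $\chi_1,\dots,\chi_n$ be independent, identically distributed and centered under $P$. Suppose they are uniformly bounded, with variance tending to $\sigma^2>0$. Let $a\to0$, $na^2\to\infty$ and $L=\prod_i(1+a\chi_i)$. Then $2\log L/(na^2\sigma^2)$ tends in probability to $-1$ under $P$, and to $1$ under the measure $L\,dP$.*

*Proof.* By Taylor expansion, $\log(1+a\chi_i)$ has mean $-a^2\sigma^2/2+o(a^2)$ under $P$, and mean $a^2\sigma^2/2+o(a^2)$ under $L\,dP$. Its variance is $O(a^2)$ under both. Apply Chebyshev's inequality. ∎

**Lemma 6** *Suppose that $E_{Q_j}\{f_1(Z)f_2(Y)\}\to E_Q\{f_1(Z)f_2(Y)\}$ for all bounded measurable $f_1$ and $f_2$. Then $V(Q_j)\to V(Q)$, and $\sigma_{\mathcal B}(Q_j)\to\sigma_{\mathcal B}(Q)$ for each fixed $\mathcal B$.*

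*Proof.* The class probabilities converge. The class distribution functions converge uniformly, since their limits are continuous. Hence $V$ converges, and $h_k$ and $\psi$ converge uniformly.

With $I_B=I(Z\in B,T>v)$, the integrand in (1) is

$$\sum_{B\in\mathcal B}\big[E(\psi^2I_B)-\{E(\psi I_B)\}^2/EI_B\big].$$

Each expectation converges, because $\psi$ and $\psi^2$ are finite sums of products. The ratio is at most $\|\psi\|_\infty^2EI_B$, so it also converges when $EI_B\to0$. Dominated convergence completes the proof. ∎

We now prove Theorem 2. Fix $\alpha>0$ and take $\theta=(1+\alpha)u_n/\sigma^2_{\rm eff}$. For large $n$, both $Q_\theta$ and $Q_{-\theta}$ belong to $\mathcal U_n$, with $V(Q_\theta)\ge V(Q)+u_n$ and $V(Q_{-\theta})\le V(Q)-u_n$.

One of the events $\{\check V\le V(Q)\}$ and $\{\check V\ge V(Q)\}$ has probability at least $1/2$ under $Q$. By Lemma 5, its probability under $Q_\theta$ or $Q_{-\theta}$, respectively, is at least

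$$\{1/2-o(1)\}\exp\{-(1+\alpha)^3nu_n^2/(2\sigma_{\rm eff}^2)\}.$$

Letting $\alpha\downarrow0$ proves the lower bound.

For the upper bound, fix $\mathcal B$ with $\sigma_{\mathcal B}(Q)\le(1+\alpha)\sigma_{\rm eff}$. Lemma 6 gives $\sup_{\mathcal U_n}\sigma_{\mathcal B}\le(1+2\alpha)\sigma_{\rm eff}$ for large $n$. Apply (3) with $x=nu_n^2/\{2(1+3\alpha)^2\sigma_{\rm eff}^2\}$. The remainder is $o(u_n)$ uniformly on $\mathcal U_n$, so the error probability is at most $ce^{-x}$. Let $\alpha\downarrow0$. ∎

### S3 Proof of Theorem 3

From now on, constants may depend on the fixed distributions of $Y$ and $C$. A *noise covariate* is one that is marginally independent of $Y$. We take $\phi$ and $Q_\theta$ from Lemma 4 at the product distribution, for an ordering that attains $\sigma_0$.

**Step 1: compactness.** The set $\mathcal Q$ is weakly compact. Because its marginals are fixed, weak convergence in $\mathcal Q$ implies the hypothesis of Lemma 6: approximate $f_1$ and $f_2$ in $L^1$ by bounded continuous functions.

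For a power of two $M_0$, let $\mathrm{MI}_{M_0}(Q)$ be the mutual information of the population table of Sect. 2.2 at resolution $M_0$. Its rows are $M_0$ equal intervals of $Z$. Each cell probability has the form $E\{f_1(Z)f_2(Y)\}$, so $\mathrm{MI}_{M_0}$ is continuous. The partitions are nested and generate the Borel sets, so $\mathrm{MI}_{M_0}\uparrow\mathrm{MI}$.

For every nonempty closed $\mathcal C\subset\mathcal Q$, it follows that

$$\min_{\mathcal C}\mathrm{MI}_{M_0}\uparrow\min_{\mathcal C}\mathrm{MI}\qquad(M_0\to\infty),\tag{S8}$$

and the last minimum is attained. Indeed, if $\ell$ is the limit on the left, the sets $\{Q\in\mathcal C:\mathrm{MI}_{M_0}(Q)\le\ell\}$ are nonempty, compact and nested. At a common point, $\mathrm{MI}\le\ell$.

Suppose that $\mathrm{MI}(Q)=0$. For bounded centered $f(Z)$ and Borel $B\subset[0,t_0]$, we then have

$$E\{f(Z)G(T-)I(T\in B,\epsilon=k)\}=0.$$

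Since $G(T-)\ge g$ on $\{T\le t_0\}$, the variable $Z$ is independent of $(D,T\wedge t_0)$. Consequently $\vartheta(Q)=0$, and every $\sigma_{\mathcal B}(Q)$ equals its value at $Q_0$.

Applying (S8) to $\{\vartheta\ge\gamma\}$ now gives $J(\gamma)>0$. A perfectly concordant covariate that is independent of $Y$ given $D$ shows that $J(\gamma)\le\log K$.

Given $\alpha>0$, choose $\mathcal B$ with $\max_\rho\sigma_{\mathcal B,\rho}(Q_0)<(1+\alpha)\sigma_0$. The closed set of $Q$ for which this inequality fails contains no zero of $\mathrm{MI}$. By (S8), there are $M_0$ and $\alpha'>0$ such that

$$\mathrm{MI}_{M_0}(Q)<\alpha'\quad\Longrightarrow\quad\max_\rho\sigma_{\mathcal B,\rho}(Q)<(1+\alpha)\sigma_0.\tag{S9}$$

**Step 2: proof of (5).** By Lemma 4 and data processing,

$$\vartheta(Q_\theta)\ge\theta\sigma_0^2+O(\theta^2),\qquad\mathrm{MI}(Q_\theta)\le E\{(1+\theta\chi)\log(1+\theta\chi)\}=\theta^2\sigma_0^2/2+O(\theta^3).$$

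This gives the upper bound in (5).

For the lower bound, take $\alpha$ and $\mathcal B$ as in Step 1, and put

$$x=\frac{n\gamma^2}{2(1+3\alpha)^2\sigma_0^2},\qquad\gamma'=\frac{1+2\alpha}{1+3\alpha}\gamma.$$

Fix $m$ large and then $\gamma$ small. Under $Q_0$, the threshold in (3) is then at most $\gamma'$ for all large $n$. So the event $\mathcal A=\{\hat\vartheta^{(m)}>\gamma'\}$ has probability at most $ce^{-x}$ under $Q_0$.

Under any fixed $Q\in\mathcal Q$ with $\vartheta(Q)\ge\gamma$, inequality (3) with $x=\log n$ gives $P_Q(\mathcal A)\to1$. The Kullback–Leibler divergence between the two observed samples is $n\,\mathrm{MI}(Q)$. Data processing therefore gives

$$n\,\mathrm{MI}(Q)\ge P_Q(\mathcal A)\log\{1/P_{Q_0}(\mathcal A)\}-\log2.$$

Dividing by $n$ and letting $n\to\infty$ yields $J(\gamma)\ge\gamma^2/\{2(1+3\alpha)^2\sigma_0^2\}$ for all small $\gamma$. This proves (5).

**Step 3: the second list.** Let $Q_l$ be the distribution of $(Z_l,Y)$. Fix $M_0$ and $\alpha''>0$. We claim that, with probability tending to one uniformly under Conditions 2 and 4, the second list contains every $l\in\mathcal M^*$ such that

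$$\mathrm{MI}_{M_0}(Q_l)\ge n^{-1}\log(p/d)+\alpha''.\tag{S10}$$

For a noise covariate, the row labels are a uniformly random arrangement given the outcomes. A table with counts $n_{jk}$ and the required margins therefore has conditional probability

$$\prod_k\binom{n_{\cdot k}}{n_{1k},\dots,n_{Mk}}\Big/\binom n{n_{1\cdot},\dots,n_{M\cdot}}\le(n+1)^Me^{-n\widehat{\mathrm{MI}}}.$$

Here we used the method-of-types bound: a multinomial coefficient with total $n$ and $M$ proportions of entropy $H$ lies between $(n+1)^{-M}e^{nH}$ and $e^{nH}$ (Csiszár and Körner 2011, Chap. 2).

There are at most $(n+1)^{KM^2}$ tables. So the expected number of noise covariates with $\widehat{\mathrm{MI}}_l>n^{-1}\log(p/d)+\alpha''/2$ is at most

$$d(n+1)^{2KM^2}e^{-n\alpha''/2}=o(d).$$

By Markov's inequality and Condition 4, at most $d/2$ covariates in total exceed this level, with probability tending to one.

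For an important covariate, merging cells to resolution $M_0$ can only decrease $\widehat{\mathrm{MI}}_l$. First define the rows of this coarse table by the population intervals. By Hoeffding's inequality and $s\le n$, with probability tending to one all cell frequencies of all important covariates are within $n^{-1/4}$ of their probabilities. On that event, using rank strata instead moves only $O(n^{3/4})$ subjects in each table.

Mutual information is uniformly continuous on tables of fixed size. Hence $\widehat{\mathrm{MI}}_l\ge\mathrm{MI}_{M_0}(Q_l)-o(1)$ simultaneously for $l\in\mathcal M^*$. This proves the claim.

**Step 4: proof of (a).** If $\gamma_n=\gamma$ is constant, then $\limsup n^{-1}\log(p/d)<J(\gamma)$. By (S8), there are $M_0$ and $\alpha''$ for which every important covariate satisfies (S10) for large $n$. Step 3 gives the result.

Suppose that $\gamma_n\to0$. By (5) and $d\le p^\beta$, we have $\log p=o(n)$ and $\liminf\gamma_n/\{\sigma_0(a_n+b_n)\}>1$. Fix a small $\alpha>0$ and use (S9). By Step 3, the second list contains the important covariates with $\mathrm{MI}_{M_0}(Q_l)\ge\alpha'$.

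We have $m_n\to\infty$ and $m_n^3\log p/n\to0$. For the remaining important covariates and all noise covariates, (3) therefore gives, for large $n$,

$$P\big\{|\hat\vartheta_l^{(m_n)}-\vartheta_l|>(1+2\alpha)\sigma_0\sqrt{2x/n}\big\}\le ce^{-x}\qquad(1\le x\le4\log p).\tag{S11}$$

For noise covariates, take $x=(1+\alpha)^2\log(p/d)$. The expected number whose estimate exceeds $(1+2\alpha)(1+\alpha)\sigma_0b_n$ is $o(d)$. So at most $d/2$ covariates in total exceed this level, with probability tending to one.

For the remaining important covariates, take $x=\log s+\alpha^2\log(p/d)$. By a union bound, with probability tending to one all their estimates are at least

$$\gamma_n-(1+2\alpha)\sigma_0(a_n+\alpha b_n).$$

For small enough $\alpha$ this exceeds the preceding level, so they are on the first list.

**Step 5: proof of (b) for a constant signal.** Choose $Q$ attaining $J(\gamma)$. Under $P_l$, let $(Z_l,Y)$ have distribution $Q$ and let $\mathcal M^*=\{l\}$. Let the other covariates be uniform and independent of everything else. Under $P_0$, all covariates are of the latter kind.

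By the law of large numbers, the observed log likelihood ratio of $P_l$ to $P_0$ is $n\{J(\gamma)+o_P(1)\}$ under $P_l$. For each $\alpha>0$, therefore,

$$\frac1p\sum_lP_l(l\in\check{\mathcal M})\le o(1)+\frac{e^{n\{J(\gamma)+\alpha\}}}p\sum_lP_0(l\in\check{\mathcal M})\le o(1)+\frac dp\,e^{n\{J(\gamma)+\alpha\}}.$$

Since $s\le n$, the hypothesis gives $\liminf n^{-1}\log(p/d)>J(\gamma)$. The right side tends to zero for small $\alpha$.

**Step 6: proof of (b) when $\gamma_n\to0$.** We may argue along subsequences. If $\log p/n$ stays away from zero, apply Step 5 with a small constant signal, which eventually exceeds $\gamma_n$. So assume that $\log p=o(n)$.

The important covariates themselves carry information about censored outcomes. We use few enough of them to make this information negligible. Put $s'=\lfloor s/\log^2p\rfloor$ if that number is at least $\log p$, and $s'=1$ otherwise. Since $s\le n$,

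$$s'\log p/n\to0,\qquad\sqrt{\log s}-\sqrt{\log s'}=o(\sqrt{\log p}).$$

Along a further subsequence, either $s'=1$ or $s'\to\infty$.

By (5), we can fix $\lambda<1$ exceeding $\limsup\gamma_n/\{\sigma_0(a_n+b_n)\}$. Set

$$\theta_1=\lambda b_n/\sigma_0,\qquad\theta_2=\lambda\sqrt{2\log(s')/n}\,/\sigma_0,\qquad\theta=\theta_1+\theta_2.$$

Lemma 4 gives $\vartheta(Q_\theta)\ge\gamma_n$ for large $n$.

Consider models in which, given $Y$, the covariates are independent with densities $1+t_l\phi(\cdot,Y)$. Here $0\le t_l\le\theta$, and at most $s'$ of the $t_l$ are nonzero. Write $\phi_l=\phi(Z_l,Y)$. Changing $t_l$ to $t_l+a$ has likelihood ratio $1+a\chi_l$ for one observation of $(\mathbf Z,O)$, where

$$\chi_l=E\{\phi_l/(1+t_l\phi_l)\mid\mathbf Z,O\}.$$

These variables are centered and uniformly bounded.

Uniformly over these models, $E\chi_l^2\to\sigma_0^2$. To see this, compare one subject's complete data with the model in which all $t_l=0$. The chi-squared divergence is at most $(1+\theta^2\|\phi\|_\infty^2)^{s'}-1\to0$, so the total variation distance tends to zero. The quantity

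$$E\{E(\phi_l\mid\mathbf Z,O)^2\}=\sup_{|f|\le\|\phi\|_\infty}E\{2f(\mathbf Z,O)\phi_l-f(\mathbf Z,O)^2\}$$

is Lipschitz in total variation. It equals $\sigma_0^2$ when all $t_l=0$, by Lemma 4. Also $\chi_l-E(\phi_l\mid\mathbf Z,O)=O(\theta)$. This proves the convergence, so Lemma 5 applies.

For a set $S$, let $P_S$ be the distribution of the sample of $(\mathbf Z,O)$ when $t_l=\theta I(l\in S)$. When $|S|=s'$, this model satisfies Conditions 2 and 4 with $\mathcal M^*=S$. For $l\in S$, let $P_{S,l}$ be obtained by lowering $t_l$ to $\theta_1$. We claim that

$$\Big\|P_S-\frac1{s'}\sum_{l\in S}P_{S,l}\Big\|_{\rm TV}\to0.\tag{S12}$$

If $s'=1$, the two distributions are equal. Otherwise, let $L_l=dP_{S,l}/dP_S$ and $L_l'=L_lI\{L_l\le(s')^\lambda\}$. By Lemma 5, $\log L_l=\{\lambda^2+o_P(1)\}\log s'$ under $P_{S,l}$. Hence, under $P_S$,

$$EL_l'\to1,\qquad E(L_l')^2\le(s')^\lambda.$$

Given $Y$, the variables $\phi_l/(1+\theta\phi_l)$, $l\in S$, are independent and centered. Jensen's inequality gives $E(\sum_{l\in S}\chi_l)^2\le cs'$. By symmetry, $E(\chi_l\chi_k)\le c/(s'-1)$ for distinct $l,k\in S$. It follows that

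$$E(L_l'L_k')\le E(L_lL_k)=\{1+\theta_2^2E(\chi_l\chi_k)\}^n\le\exp\Big(\frac{c\log s'}{s'-1}\Big)\to1.$$

So the average of the $L_l'$ tends to one in $L^2$. Since $E(L_l-L_l')\to0$, the average of the $L_l$ tends to one in $L^1$. This proves (S12).

Finally, fix $S'$ of size $s'-1$, and take $l\notin S'$. By Lemma 5, the log likelihood ratio of $P_{S'\cup\{l\},l}$ to $P_{S'}$ is $\{\lambda^2+o_P(1)\}\log(p/d)$ under the former. Therefore

$$P_{S'\cup\{l\},l}(l\in\check{\mathcal M})\le o(1)+(p/d)^\lambda P_{S'}(l\in\check{\mathcal M}).$$

The average of the right side over $l\notin S'$ is at most $o(1)+(p/d)^\lambda d/(p-s')$, which tends to zero.

Choose $S$ uniformly among sets of size $s'$, and choose $l$ uniformly in $S$. Given $S'=S\setminus\{l\}$, the index $l$ is uniform outside $S'$. By (S12), the average of $P_S(S\subset\check{\mathcal M})$ is at most $o(1)$ plus the average of $P_{S,l}(l\in\check{\mathcal M})$. It therefore tends to zero. ∎

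### S4 Proof of Theorem 4

**Sufficiency in (a) and (b).** For important covariates, apply (3) with $b=0$ and $x=\{\log p\,\log(es)\}^{1/2}$. Then $x-\log s\to\infty$ and $x=o(\log p)$. So all their estimation errors are $o(b_n)$, with probability tending to one.

Treat the noise covariates as in Step 4. For $m=1$, inequality (S11) holds for them with $\sigma_1$ in place of $\sigma_0$, by (3) with $b=0$. This proves both sufficiency statements.

**Failure in (b).** We use Kolmogorov's lower bound (Ledoux and Talagrand 1991, Lemma 8.1). It states that if a sum of independent centered variables bounded by $B_0$ has variance $v$, and if $u^2/v\to\infty$ and $uB_0/v\to0$, then the sum exceeds $u$ with probability at least $\exp[-\{1+o(1)\}u^2/(2v)]$.

Choose $\lambda_1$ and $\lambda$ with $\limsup\gamma_n/(\sigma_1b_n)<\lambda_1<\lambda<1$. Take one important covariate with distribution $Q_\theta$, where $\theta=\lambda_1\sigma_1b_n/\sigma_0^2$. By Lemma 4 and (4), its estimated signal is $\{\lambda_1+o_P(1)\}\sigma_1b_n$.

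Let the other covariates be uniform and independent of everything else. Lemmas 1 and 3 with $x=2\log p$ give, simultaneously for these covariates,

$$\hat V_l^{(1)}-v_0=n^{-1}\sum_iW_i\psi(Z_{il},D_i)+o_P(b_n).$$

Condition on all $(Y_i,C_i)$. The pooled weights are then fixed. The leading terms are independent across $l$, and each is a sum of independent centered variables.

Since $P(X>t_0)>0$, the Kaplan–Meier estimator is uniformly consistent on $[0,t_0]$. So the weights are at most $2/g$ with probability tending to one, and $n$ times the conditional variance tends in probability to $E(e^A\psi^2)$. This limit equals $\sigma_1^2$, because $E(\psi\mid Y)=0$ under $Q_0$.

By Kolmogorov's bound, with probability tending to one each leading term exceeds $\lambda\sigma_1b_n$ with conditional probability at least $(d/p)^\lambda$. The number that do so is conditionally binomial, and its mean divided by $d$ tends to infinity. Hence more than $d$ noise covariates outrank the important one, with probability tending to one.

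**Proof of (c).** Put $S_k(v)=P(T>v\mid D=k)$. Under $Q_0$,

$$E(\psi\mid T>v)=0,\qquad E(\psi\mid Z,T>v)=\frac{\sum_kS_k(v)\{h_k(Z)-v_0\}}{P(T>v)}.$$

Substituting in (1) gives

$$\sigma_1^2-\sigma_0^2=\int_{[0,t_0]}\frac{\operatorname{Var}\{\sum_kS_k(v)h_k(Z)\}}{P(T>v)}\,d\{1/G(v)\}.$$

By (S7), the $h_k$ are linearly independent and have a constant sum. So the variance vanishes exactly when all $S_k(v)$ are equal. Since $S_K(v)=1$, this is equivalent to $P(T\le v)=0$.

On $[0,t_0]$, the measure $d(1/G)$ has the same null sets as the distribution of $C$. The integral is therefore positive exactly when $P(T\le C\le t_0)>0$. ∎
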